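# SUPERLINEAR PROJECTION SCHEMES FOR ALMOST ALL SHIFTS OF A MONOTONE GENERAL VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We propose a randomized projection scheme for general variational inequalities in $\mathbb{R}^n$ in which $T$ and $g$ are continuous and jointly nonsingular and $T$ is $g$-monotone. Each step solves one equation in $g+T$ and makes one projection. The iterates converge whenever a solution exists. For almost every choice of the constant terms of $T$ and $g$ that leaves the problem solvable, the error after $k$ steps is almost surely at most $(\log^4k/\sqrt k)^k$ for all large $k$. No smoothness, strong monotonicity or error bound is assumed. A variant that solves equations in $g$ only has the same rate when $g$ is nonsingular and $T$ is locally Lipschitz. Accuracy $\varepsilon$ thus costs at most $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ steps, and no method with the same access to $T$ can lower the constant $2$.

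*Key words and phrases:* General variational inequalities, Projection method, Superlinear convergence, Quantitative differentiation.

*2020 Mathematics Subject Classification.* 90C33, 65K15, 47H05.

## 1. INTRODUCTION

Suppose that $K\subset\mathbb{R}^n$ is nonempty, closed and convex, and that $T,g:\mathbb{R}^n\to\mathbb{R}^n$. The general variational inequality (GVI) of Noor [13] asks for $u^*\in\mathbb{R}^n$ with

$$g(u^*)\in K,\qquad \langle T(u^*),v-g(u^*)\rangle\ge0\quad\forall\,v\in K. \tag{1.1}$$

In [13, 14] the vector $v$ is written as $g(u)$. This makes no difference when $g$ is onto, as it is under the hypotheses of [14].

The choice $g=I$ gives the classical variational inequality, the choice $T=I$ gives the inverse variational inequality, and a cone $K$ gives the general complementarity problem. For $p,q\in\mathbb{R}^n$, we denote by GVI$(p,q)$ the shifted problem in which $g-p$ and $T-q$ replace $g$ and $T$.

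Pang and Yao [16] studied (1.1) through a normal map, and He [7] gave an implicit method for it. Noor, Wang and Xiu [14, Theorem 3.4] proved that a projection method converges if a solution exists, the mappings are continuous, $T$ is $g$-monotone and $g$ is nonsingular. Their theorem gives no rate.

Rates have mostly been studied for $g=I$. For recent worst-case bounds on the residual under Lipschitz or higher smoothness, see [9, 22]. Cutting-plane methods reduce a gap function geometrically [12]. Linear convergence of the iterates holds under error bounds [19, 24], and Mignot's differentiability theorem [11] makes such bounds available for almost every constant term. The proximal point method becomes superlinear if its parameters tend to infinity [19], but its subproblems then approach the original problem.

With subproblems of fixed difficulty, the superlinear results known to us require semismoothness [3, 17] or a strengthened form of differentiability at the solution [23]. Explicit rates of the form $(C/\sqrt k)^k$ are known for quasi-Newton methods on strongly monotone problems with Lipschitz Jacobian [8, 20]. A monotone problem need not have such regularity at any point. For instance, if a set $E\subset\mathbb{R}$ and its complement both meet every interval in positive measure, then $T(u)=u+\int_0^u\mathbf 1_E$ is nowhere semismooth and nowhere strictly differentiable.

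In this paper we keep the convergence statement of [14], allow $g$ to be singular, and add the estimate

$$\|u^k-u^*\|\le\Big(\frac{\log^4k}{\sqrt k}\Big)^{k}\quad\text{for all sufficiently large }k. \tag{1.2}$$

It holds with probability one, for almost every $(p,q)$ such that GVI$(p,q)$ is solvable (Theorem 3.5). The index $k$ counts every equation solved, including those at trial points. As in [7], these equations involve $g+T$. If only equations in a nonsingular $g$ are allowed, as in [14], we obtain (1.2) for locally Lipschitz $T$, and only $T$ has to be shifted (Theorem 3.7). The index from which (1.2) holds depends on the problem and on the run, and we do not bound it.

Section 4 shows that (1.2) is optimal up to the power of the logarithm, that the exceptional shifts cannot be removed, and that continuity alone is not enough for the rate in Theorem 3.7.

## 2. PRELIMINARIES

Norms are Euclidean, logarithms are natural unless a base is shown, and "almost every" refers to Lebesgue measure. We write $P_K$ for the orthogonal projection onto $K$ and define the residue

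$$R(u):=g(u)-P_K(g(u)-T(u)).$$

**Lemma 2.1.** [1]. *The mappings $P_K$ and $2P_K-I$ are nonexpansive. If $Q:\mathbb{R}^n\to\mathbb{R}^n$ is nonexpansive and has a fixed point, then every orbit of $(I+Q)/2$ converges to a fixed point of $Q$.*

**Lemma 2.2.** [13]. *A vector $u$ solves (1.1) if and only if $R(u)=0$.*

We work under the following hypotheses.

**Assumptions.**

(i) Problem (1.1) has a solution.

(ii) $T$ and $g$ are continuous, and $T$ is $g$-monotone: $\langle T(u)-T(v),g(u)-g(v)\rangle\ge0$ for all $u,v$.

(iii) $T$ and $g$ are jointly nonsingular: for some $\mu>0$ and all $u,v$,
$$\|g(u)-g(v)\|^2+\|T(u)-T(v)\|^2\ge\mu^2\|u-v\|^2 .$$

Shifts preserve (ii) and (iii). In place of (iii), the paper [14] requires the stronger condition that $g$ be nonsingular:

$$\|g(u)-g(v)\|\ge\mu\|u-v\|\quad\forall\,u,v. \tag{2.1}$$

For example, $T=I$ and any continuous monotone $g$ satisfy (ii) and (iii), whether or not (2.1) holds.

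A continuous mapping satisfying (2.1) is injective and has closed range. Its range is also open, by invariance of domain. Hence it is a bijection of $\mathbb{R}^n$ with Lipschitz inverse.

**Lemma 2.3.** *Under (ii) and (iii), $g+T$ has a $(1/\mu)$-Lipschitz inverse $U:\mathbb{R}^n\to\mathbb{R}^n$. The mappings $g\circ U$, $T\circ U$ and $(g-T)\circ U$ are nonexpansive.*

*Proof.* Put $a=g(u)-g(v)$ and $b=T(u)-T(v)$. Since $\langle a,b\rangle\ge0$,
$$\|a+b\|^2\ge\|a\|^2+\|b\|^2\ge\max\{\mu^2\|u-v\|^2,\ \|a-b\|^2\}.$$
So the preceding observation applies to $g+T$, and all the assertions follow. □

Consequently the mapping

$$H(z,w):=\big(g(U(z))-P_K(w),\ \ T(U(z))+w-P_K(w)\big) \tag{2.2}$$

is Lipschitz on $\mathbb{R}^{2n}$. If $H(z,w)=0$ and $u=U(z)$, then $w=g(u)-T(u)$ and $R(u)=0$, so $u$ solves (1.1).

Our rate comes from the following property. Let $H:\mathbb{R}^d\to\mathbb{R}^d$ be any continuous mapping. We call a point $x$ *regular* if $H$ is differentiable at $x$, the matrix $H'(x)$ is invertible, and there are matrices $A_0,A_1,\dots$ such that

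$$\sum_{j\ge0}\beta_j^2<\infty,\qquad \beta_j^2:=2^{j(d+2)}\int_{\|h\|\le2^{-j}}\|H(x+h)-H(x)-A_jh\|^2\,dh. \tag{2.3}$$

The triangle inequality in $L^2$ of the ball $\|h\|\le2^{-j-1}$ gives

$$\|A_{j+1}-A_j\|\le C_d(\beta_j+\beta_{j+1}). \tag{2.4}$$

That (2.3) holds almost everywhere for Lipschitz mappings is a form of Dorronsoro's theorem [4]. We include the standard Fourier argument.

**Lemma 2.4.** *If $H:\mathbb{R}^d\to\mathbb{R}^d$ is locally Lipschitz, then for almost every $b\in\mathbb{R}^d$ all zeros of $H-b$ are regular.*

*Proof.* We first show that (2.3) holds for almost every $x$. The property is local and can be checked componentwise, so it suffices to treat a real Lipschitz function $f$ with compact support. Let $A_j(\cdot)$ have Fourier transform $i\xi^\top e^{-s^2}\hat f(\xi)$, where $s=2^{-j}\|\xi\|$. For $\|h\|\le2^{-j}$,
$$\big|e^{i\langle\xi,h\rangle}-1-i\langle\xi,h\rangle e^{-s^2}\big|\le3\min\{s^2,1\}.$$
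By Plancherel's theorem,
$$\int\sum_j\beta_j(x)^2\,dx\le C\int|\hat f(\xi)|^2\sum_j\min\{4^{-j}\|\xi\|^4,4^j\}\,d\xi\le C'\int\|\xi\|^2|\hat f(\xi)|^2\,d\xi .$$
The last integral is finite because $\nabla f\in L^2$.

Together with Rademacher's theorem, this shows that the points at which (2.3) or differentiability fails form a null set. Its image under the locally Lipschitz mapping $H$ is null. By the area formula [5], the image of $\{x:\det H'(x)=0\}$ is null too. Any $b$ outside these two images has the required property. □

## 3. ALGORITHMS AND CONVERGENCE

We look for a zero of the mapping (2.2), so $d=2n$. At each iteration we build a difference matrix at the scale of the current residual and reuse it for a slowly growing number of Newton-type corrections. Each corrected point is displaced at random, because (2.3) controls the linearization error only on average.

When the corrections do not help, we consult an auxiliary sequence. Starting from $z^0\in\mathbb{R}^n$, it is defined by

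$$\bar u^l=U(z^l),\qquad y^l=\big(z^l,\ g(\bar u^l)-T(\bar u^l)\big),\qquad z^{l+1}=z^l-R(\bar u^l). \tag{3.1}$$

Its terms are computed only when requested.

**Algorithm 3.1.**

*Initial step:* Take $z^0\in\mathbb{R}^n$ and $\sigma\in(0,1)$. Put $x^1=y^0$ and $m=1$.

*Iterative step:* Put $\rho_m=\|H(x^m)\|$, and stop if $\rho_m=0$. Otherwise set
$$M_m=\lceil\log(m+2)\rceil,\qquad \tau_m=\sigma\min\{1,\,M_m^3/\sqrt m\},$$
and draw new independent vectors $\xi_0,\dots,\xi_{M_m}$ uniformly from the unit ball of $\mathbb{R}^d$.

Let $v^0=x^m+\rho_m\xi_0$, and let $B$ be the matrix with columns
$$\big(H(v^0+\rho_me_s)-H(v^0)\big)/\rho_m,\qquad s=1,\dots,d,$$
where $e_1,\dots,e_d$ is the standard basis. If $B$ is invertible, compute
$$v^{i+1}=v^i-B^{-1}H(v^i)+\tau_m^{\,i+1}\rho_m\,\xi_{i+1},\qquad 0\le i<M_m .$$

Call a computed point $v^i$ *admissible* if $\|v^i-x^m\|\le\sqrt{\rho_m}$ and $\|H(v^i)\|\le\rho_m/2$. If admissible points exist, let $x^{m+1}$ be the first one with least $\|H(v^i)\|$. If none exists, compute the next term $y^l$ of (3.1), and put $x^{m+1}=y^l$ if $\|H(y^l)\|<\rho_m$ and $x^{m+1}=x^m$ otherwise. Increase $m$ by one and repeat.

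**Remark 3.1.** A *call* is the solution of one equation $g(u)+\lambda T(u)=b$, together with the values $g(u)$ and $T(u)$. In Algorithm 3.1, $\lambda=1$. An evaluation of $H$ costs one call and one projection. So does a term of (3.1), since $H(y^l)=(R(\bar u^l),R(\bar u^l))$.

We index the approximate solutions by calls: $u^k:=U(z)$, where $(z,w)$ is the current point $x^m$ after $k$ calls. If the algorithm stops, all sequences are continued as constants.

**Remark 3.2.** The ingredients have the following origins.

(i) The recursion (3.1) is the exact form of He's method [7], which is the Douglas–Rachford iteration [10].

(ii) The mapping (2.2) is a variant of the normal maps of Robinson [18] and of Pang and Yao [16].

(iii) Reusing a Jacobian or a difference matrix for several corrections goes back to Shamanskii [21] and Brent [2].

(iv) Safeguarding fast steps by a convergent fixed-point iteration is a common device; see [23].

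What we add is the random displacement at prescribed scales and its analysis through (2.3). Differentiability alone would give superlinear convergence with no explicit rate.

We now turn to the analysis. In the next two lemmas, $H:\mathbb{R}^d\to\mathbb{R}^d$ may be any continuous mapping, and $\{y^l\}$ any fixed sequence converging to a zero of $H$.

**Lemma 3.3.** *For every outcome of the random draws, $\{x^m\}$ converges to a zero of $H$.*

*Proof.* Assume that the algorithm does not stop. The sequence $\{\rho_m\}$ is nonincreasing. If infinitely many $y^l$ are requested, then $\rho_{m+1}\le\|H(y^l)\|$ at those iterations. Otherwise $\rho_{m+1}\le\rho_m/2$ for all large $m$. In both cases $\rho_m\to0$.

From iteration $m$ until the next switch to a point $y^l$, the current point moves a total distance of at most $\sqrt{\rho_m}\sum_{i\ge0}2^{-i/2}\le4\sqrt{\rho_m}$. If there are finitely many switches, $\{x^m\}$ is therefore a Cauchy sequence. If there are infinitely many, then $\|x^m-y^l\|\le4\|H(y^l)\|^{1/2}$ for the most recent switch point $y^l$, so $x^m\to\lim y^l$. In either case the limit is a zero, by continuity. □

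**Lemma 3.4.** *Suppose that all zeros of $H$ are regular, and let $x^*=\lim x^m$. With probability one, only finitely many $y^l$ are requested and, as $N\to\infty$,*

$$\|x^{N+1}-x^*\|\le\exp\Big(-N\log N\,\big(\tfrac12\log N-3\log\log N-O(1)\big)\Big). \tag{3.2}$$

*The implied constant may depend on the run.*

*Proof.* Regular zeros are isolated, so there are at most countably many. It is therefore enough to fix one of them, move it to the origin, and prove the claim almost surely on the event that $x^m\to0$ without stopping. Below, $C$ denotes constants depending only on $H$, this zero and $\sigma$. Within one iteration we drop the subscript $m$.

*Step 1: near the zero, the residual is always halved.* Let $J=H'(0)$ and $\kappa>\max\{1,\|J\|,\|J^{-1}\|\}$. Near the origin,
$$\kappa^{-1}\|v\|\le\|H(v)\|\le\kappa\|v\|.$$
Thus, when $x^m$ is near the origin, the points $v^0$ and $v^0+\rho e_s$ have norm at most $3\kappa\rho$. By differentiability, as $x^m\to0$ we have
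$$B\to J,\qquad v^0-B^{-1}H(v^0)=o(\rho),$$
uniformly in $\xi_0$.

Choose $m_0$ so that $\tau_m=\sigma M_m^3/\sqrt m\le1/(4\kappa)$ for $m\ge m_0$. Call iteration $m$ *local* if $m\ge m_0$ and $0\ne x^m\in V$. Here $V$ is a fixed neighborhood of the origin, so small that the following hold in every local iteration, whatever the draws:

- $6\kappa\rho\le1$, $\|x^m\|\le\kappa\rho$, and $B$ is invertible with $\|B^{-1}\|\le\kappa$;
- every $v^i$ with $\|v^i\|\le\rho/(2\kappa)$ is admissible;
- $\|v^1\|\le\rho/(2\kappa)$.

A local iteration thus requests no $y^l$ and gives $\rho_{m+1}\le\rho_m/2$. On our event, all but finitely many iterations are local.

*Step 2: the probability of a much larger decrease.* Condition on the history before a local iteration. For $0\le i\le M$, put $r_i=\tau^i\rho$ and define the integer $j(i)\ge0$ by
$$3\kappa r_i\le2^{-j(i)}<6\kappa r_i .$$
With $A_j$ and $\beta_j$ as in (2.3) at the origin, set
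$$W_m=\{j\in\mathbb Z: j(0)\le j\le j(M)\},\qquad S_m=\sum_{j\in W_m}\beta_j^2,\qquad A=A_{j(0)}.$$
Then $|W_m|\le M\log_2(1/\tau)+2\le CM^2$. By (2.4) and the Cauchy–Schwarz inequality, $\|A_j-A\|^2\le CM^2S_m$ for $j\in W_m$. Hence the error $E(v):=H(v)-Av$ satisfies
$$\int_{\|v\|\le3\kappa r_i}\|E(v)\|^2\,dv\le C\,r_i^{d+2}M^2S_m,\qquad0\le i\le M.$$

Put $c=1/(\kappa(6\kappa\sqrt d+1))$. If $v$ is uniform on a ball of radius $r_i$ contained in $\{\|v\|\le3\kappa r_i\}$, Markov's inequality shows that the test

$$\|E(v)\|\le c\,\tau r_i \tag{3.3}$$

fails with probability at most $CM^2S_m/\tau^2$.

This applies with $i=0$ to each of the $d+1$ points $v^0$ and $v^0+\rho e_s$. If they all pass, then $\|B-A\|\le2\sqrt d\,c\tau$. Suppose in addition that, for some $i<M$, the point $v^i$ passes (3.3) and $\|v^i\|\le3\kappa r_i$. Then
$$\|v^i-B^{-1}H(v^i)\|=\big\|B^{-1}\big((B-A)v^i-E(v^i)\big)\big\|\le\kappa(6\kappa\sqrt d+1)c\,\tau r_i=r_{i+1}.$$
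Given $\xi_0,\dots,\xi_i$, the point $v^{i+1}$ is therefore uniform on a ball of radius $r_{i+1}$ contained in $\{\|v\|\le2r_{i+1}\}$. So the same probability bound applies to its test.

Consider the $d+M$ tests for the points $v^0+\rho e_s$ and $v^0,\dots,v^{M-1}$. If none fails, then $\|v^M\|\le2\tau^M\rho$, and $v^M$ is admissible by Step 1. Let $F_m$ be the event that iteration $m$ is local and
$$\rho_{m+1}>2\kappa\,\tau_m^{M_m}\rho_m .$$
Summing over the first test that fails, we obtain for a local iteration

$$\Pr(F_m\mid\text{history})\le\frac{CM_m^3S_m}{\tau_m^2}\le\frac{C\,m\,S_m}{M_m^3}. \tag{3.4}$$

*Step 3: the events $F_m$ are rare.* By Step 1, the left endpoints of the sets $W_m$ increase strictly along the local iterations. Fix $j$, and let $m'$ be the first local iteration with $j\in W_{m'}$, if there is one. Every later $W_m$ containing $j$ has its left endpoint in $W_{m'}$. So at most $CM_{m'}^2$ of these sets contain $j$, and each of them has $M_m\ge M_{m'}$. Consequently, in every run,
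$$\sum_{m\text{ local}}\frac{S_m}{M_m^2}\le C\sum_j\beta_j^2 .$$

By (3.4), the random variable $Z=\sum_m(M_m/m)\mathbf 1_{F_m}$ has finite expectation, so it is finite almost surely. For $m\le N$ we have $M_m/m\ge\log(N+2)/N$. Hence at most $ZN/\log(N+2)$ of the events $F_1,\dots,F_N$ occur.

*Step 4: summation.* A local iteration outside $F_m$ increases $\log(1/\rho)$ by at least $M_m\log(1/\tau_m)-\log(2\kappa)$, and no iteration decreases it. For $m\le N$ we have $M_m\log(1/\tau_m)=O(\log^2N)$. Step 3 therefore gives
$$\log\frac1{\rho_{N+1}}\ge\sum_{m\le N}M_m\log\frac1{\tau_m}-O(N\log N).$$
Now $\log(1/\tau_m)\ge\frac12\log m-3\log M_N$, while
$$\sum_{m\le N}M_m=N\log N+O(N),\qquad\sum_{m\le N}M_m\log m=N\log^2N+O(N\log N).$$
Since $\|x^{N+1}\|\le\kappa\rho_{N+1}$ for large $N$, we obtain (3.2). □

These lemmas yield the main result.

**Theorem 3.5.** *Let Assumptions (ii) and (iii) hold.*

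*(a) If (i) holds, then for every starting point and every outcome of the random draws, the sequence $\{u^k\}$ of Algorithm 3.1 converges to a solution of GVI.*

*(b) There is a null set $\mathcal N\subset\mathbb{R}^{2n}$, depending only on $T$, $g$ and $K$, with the following property. Suppose that $(p,q)\notin\mathcal N$ and that GVI$(p,q)$ is solvable. Then, from every starting point, Algorithm 3.1 applied to GVI$(p,q)$ converges to a solution $u^*$ and, with probability one,*
$$\|u^k-u^*\|\le\Big(\frac{\log^4k}{\sqrt k}\Big)^k\quad\text{for all sufficiently large }k.$$
*In particular, as $\varepsilon\to0$, the error stays below $\varepsilon$ after at most*

$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} \tag{3.5}$$

*calls and as many projections.*

*Proof.* (a) The mapping $Q=(2P_K-I)\circ(g-T)\circ U$ is nonexpansive by Lemmas 2.1 and 2.3, and
$$\tfrac12\big(z+Q(z)\big)=z-R(U(z)).$$
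By Lemma 2.2, its fixed points are the vectors $z$ for which $U(z)$ solves (1.1). By (i) and Lemma 2.1, $\{z^l\}$ converges to such a vector, so $\{y^l\}$ converges to a zero of $H$. Lemma 3.3 shows that $x^m$ tends to a zero $(z^*,w^*)$ of $H$. Hence $u^k\to U(z^*)$, which is a solution.

(b) For the data $g-p$ and $T-q$, the mapping (2.2) becomes
$$(z,w)\mapsto H(z+p+q,\,w)-(p,q).$$
By Lemma 2.4, all its zeros are regular unless $(p,q)$ lies in a null set $\mathcal N$. Part (a) and Lemma 3.4 therefore apply.

Every sufficiently late iteration makes $M_m+d+1$ calls, unless the algorithm has stopped at a solution. If $N$ iterations have been completed after $k$ calls, then $k=N\log N+O(N)$. Thus
$$N\log N=k+O(k/\log k),\qquad \log N=\log k-\log\log k+o(1).$$
Since $U$ is Lipschitz, (3.2) gives
$$\|u^k-u^*\|\le\exp\Big(-k\big(\tfrac12\log k-\tfrac72\log\log k-O(1)\big)\Big).$$
This implies the stated bound. Solving $(\frac12-o(1))k\log k=\log(1/\varepsilon)$ for $k$ gives (3.5). □

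**Remark 3.6.** Suppose that $T$ and $g$ are also locally Lipschitz. We may then replace (2.2) by
$$(u,w)\mapsto\big(g(u)-P_K(w),\ T(u)+w-P_K(w)\big),$$
and $y^l$ by $(\bar u^l,g(\bar u^l)-T(\bar u^l))$. The new mapping is locally Lipschitz, and a shift changes it by a constant. So the same proof applies, with $k$ counting evaluations of the pair $(T,g)$. In the situation of part (b), the whole run then almost surely solves only finitely many implicit equations.

When $g$ is nonsingular, equations in $g$ alone suffice. We use the normal map

$$\widetilde H(x):=T\big(g^{-1}(P_K(x))\big)+x-P_K(x),\qquad x\in\mathbb{R}^n. \tag{3.6}$$

**Algorithm 3.2.**

*Initial step:* Let $\{\bar u^l\}$ be generated on request by the method of Noor, Wang and Xiu [14, Algorithm 3.1], continued as a constant if that method stops. Put $y^l=g(\bar u^l)-T(\bar u^l)$. Take $\sigma\in(0,1)$, $x^1=y^0$ and $m=1$.

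*Iterative step:* Perform the iterative step of Algorithm 3.1 above with $d=n$ and $\widetilde H$ in place of $H$.

All calls now have $\lambda=0$. We put $u^k=g^{-1}(P_K(x^m))$, where $x^m$ is the current point after $k$ calls.

**Theorem 3.7.** *Let (ii) and (2.1) hold. If (i) holds, then the sequence $\{u^k\}$ of Algorithm 3.2 converges to a solution of GVI for every outcome of the draws. If $T$ is locally Lipschitz, then for almost every $q$ such that GVI$(0,q)$ is solvable, Algorithm 3.2 applied to that problem satisfies (1.2) and (3.5) with probability one.*

*Proof.* By Lemma 2.2, a solution $u$ gives the zero $g(u)-T(u)$ of $\widetilde H$, and a zero $x$ gives the solution $g^{-1}(P_K(x))$. Theorem 3.4 of [14] shows that, under (i), (ii) and (2.1), $\{\bar u^l\}$ converges to a solution. Hence $\{y^l\}$ converges to a zero of $\widetilde H$, and Lemma 3.3 gives the first assertion.

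If $T$ is locally Lipschitz, so is $\widetilde H$. Replacing $T$ by $T-q$ replaces $\widetilde H$ by $\widetilde H-q$, so Lemmas 2.4 and 3.4 apply for almost every solvable shift. Almost surely only finitely many $y^l$ are requested, and each costs finitely many calls. Since $g^{-1}\circ P_K$ is Lipschitz, the count in the proof of Theorem 3.5(b) is unchanged. □

For $g=I$, Algorithm 3.2 uses only values of $T$ and projections onto $K$.

## 4. EXAMPLES ON THE SHARPNESS OF THE RESULTS

The following examples give lower bounds for an arbitrary method. A *method* knows $K,g,p,q$ and learns about $T$ only through calls with $\lambda\in[0,1]$. After $k$ calls it names a point $u^k$ and chooses the data $(b_k,\lambda_k)$ of its next call. These choices are measurable functions of $(p,q)$, the earlier answers and a random seed.

In all the examples,
$$K=\mathbb{R}^n,\qquad g=I,\qquad T(u)=(f(u_1),u_2,\dots,u_n),$$
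where $f$ is an increasing homeomorphism of $\mathbb{R}$. Every shift then satisfies (i), (ii) and (2.1). Only first coordinates matter, so we use scalar notation. The solution is $x^*=f^{-1}(q)$, and a call returns the root $v_k$ of $v+\lambda_kf(v)=b_k$.

We choose $f$ at random, independently of the seed. For fixed $(p,q)$, each construction provides nested intervals $I_j\ni x^*$ and increasing $\sigma$-fields $\mathcal G_j$. The field $\mathcal G_j$ determines the seed, the interval $I_j$, and $f$ outside the interior of $I_j$.

Let $t_j$ be the first $k$ for which $u^k\in I_j$ or $v_k\in I_j$, with $t_j=\infty$ if there is none. Whether $v_k\in I_j$ is decided by the values of $f$ at the endpoints of $I_j$. Hence $t_j$, $u^{t_j}$, $b_{t_j}$ and $\lambda_{t_j}$ are $\mathcal G_j$-measurable. Call level $j$ *lucky* if $t_{j+1}=t_j<\infty$. This event belongs to $\mathcal G_{j+1}$, and

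$$t_J\ge J-\#\{j<J: j\text{ is lucky}\}. \tag{4.1}$$

Random increasing functions have been used before in the average-case analysis of zero finding [6, 15]. Example 4.3 in particular follows that line of work.

**Example 4.1.** *For every method there is an $f$, with difference quotients in $[1,3]$, such that for almost every $(p,q)$, with probability one,*
$$|u^k-x^*|\ge\Big(\frac1{\sqrt k\,\log^9k}\Big)^k\quad\text{for all sufficiently large }k.$$

*Proof.* For $j\ge0$ put
$$L_j=\log(j+3),\qquad a_j=\frac1{4L_j\sqrt{j+3}},\qquad\delta_j=L_j^{-3},\qquad\nu_j=2\Big\lceil\frac{L_j}{a_j\delta_j^2}\Big\rceil .$$
The cells of level $0$ are the intervals $[i,i+1)$, $i\in\mathbb Z$. Each cell of level $j$, of length $h_j$, is divided into $\nu_j$ equal half-open cells of level $j+1$. Attach to the cells independent variables $\omega_I$, uniform on $[-1,1]$.

Let $f_0(x)=2x$. If $f_j$ has slope $s_I\in(1,3)$ on a cell $I$ of level $j$, define
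$$f_{j+1}(x)=f_j(x)+a_j\,\omega_I\,\theta_I\operatorname{dist}(x,\partial I)\quad(x\in I),\qquad\theta_I=(s_I-1)(3-s_I).$$
On the two halves of $I$, the quantities $s_I-1$ and $3-s_I$ are multiplied by

$$1\pm a_j\omega_I(3-s_I)\qquad\text{and}\qquad1\mp a_j\omega_I(s_I-1), \tag{4.2}$$

respectively. These factors are at least $1/2$, so all slopes stay in $(1,3)$. The $f_j$ converge uniformly to a function $f$ with difference quotients in $[1,3]$, and $f=f_j$ at the endpoints of the cells of level $j$.

Let $I_j$ be the cell of level $j$ containing $x^*$. It is determined by $q$ and $f_j$. Let $\mathcal G_j$ record the seed, the $\omega_I$ of levels below $j$, and the $\omega_I$ of all cells disjoint from $I_j$. Given $\mathcal G_j$, the variable $\omega_{I_j}$ is still uniform. Call level $j$ *central* if
$$\operatorname{dist}(x^*,\partial I_j)\ge\delta_jh_j+4h_{j+1}.$$
We use the decreasing weights $w_j=L_j/(j+3)$, which satisfy $\sum w_j\delta_j<\infty$.

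First fix all the $\omega_I$, and let $x^*$ be uniform in a cell of level $0$. Each of the two sequences of factors (4.2) along the cells $I_j$ has the form $1+X_j$, where the $X_j$ are martingale differences with $|X_j|\le2a_j$. Since $\sum a_j^2<\infty$, both products converge almost surely to positive limits. Thus $\inf_j\theta_{I_j}>0$.

Also, level $j$ is noncentral with probability $O(\delta_j)$, so the noncentral levels almost surely have finite total weight. As $f$ is bi-Lipschitz, both conclusions hold for almost every $q$.

Next fix $(p,q)$ and let $f$ be random. Suppose that level $j$ is lucky and central and that $\theta_{I_j}\ge1/L_j$. We have $|b_k-\lambda_kq-x^*|\le4|v_k-x^*|$ for every $k$. Hence one of the two $\mathcal G_j$-measurable numbers
$$y=u^{t_j},\qquad y=b_{t_j}-\lambda_{t_j}q$$
lies within $4h_{j+1}$ of $x^*$. Since $f_{j+1}$ takes the value $q$ in $I_{j+1}$, this number satisfies
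$$y\in I_j,\qquad\operatorname{dist}(y,\partial I_j)\ge\delta_jh_j,\qquad|f_{j+1}(y)-q|\le15h_{j+1}.$$

Given $\mathcal G_j$, if the first two conditions hold and $\theta_{I_j}\ge1/L_j$, then $f_{j+1}(y)$ is uniform on an interval of length at least $2a_j\delta_jh_j/L_j$. The supposed event therefore has probability at most
$$2\cdot\frac{15L_j}{\nu_ja_j\delta_j}\le15\,\delta_j .$$
So the levels at which it occurs almost surely have finite total weight.

By Fubini's theorem we can now fix $f$ so that, for almost every $(p,q)$ and almost every seed, the lucky levels and the noncentral levels have finite total weight. Only $O(J/\log J)$ of the first $J$ levels are then of either kind. By (4.1), for each large $k$ there is a central level $J=k+O(k/\log k)$ with $t_J>k$. Then $u^k\notin I_J$. Since $\nu_J=O(\sqrt J\log^8J)$,
$$|u^k-x^*|\ge\delta_Jh_J\ge\delta_J\nu_J^{-J}\ge\exp\Big(-k\big(\tfrac12\log k+8\log\log k+O(1)\big)\Big),$$
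which proves the claim. □

**Example 4.2.** *For every method there is an $f$, with difference quotients in $[1,3]$, such that for $p=q=0$, with probability one, $|u^k-x^*|\ge10^{-4k}/2$ for all large $k$.*

*Proof.* Let $r_j=100^{-j}$, $c_0=0$ and $c_{j+1}=c_j+\omega_jr_j$, where the $\omega_j$ are independent and uniform on $[-\frac14,\frac14]$. Put $I_j=[c_j-r_j,c_j+r_j]$ and $x^*=\lim c_j$, so that $|x^*-c_j|\le r_j/2$.

Define $f(x)=2x$ outside $I_0$, $f(c_j\pm r_j)=\pm2r_j$ and $f(x^*)=0$, and interpolate linearly. The resulting slopes $1.98/(0.99\pm\omega_j)$ lie in $[1,3]$. Let $\mathcal G_j$ be generated by the seed and $\omega_0,\dots,\omega_{j-1}$.

Level $j$ can be lucky only if $c_{j+1}$ lies within $r_{j+1}$ of $u^{t_j}$ or within $3r_{j+1}$ of $b_{t_j}$. Given $\mathcal G_j$, this has probability at most $0.16$. By (4.1) and the strong law for bounded martingale differences, almost surely $t_{2k}>k$ for all large $k$. Hence $|u^k-x^*|\ge r_{2k}/2$. Fubini's theorem allows us to fix $f$. □

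**Example 4.3.** *For every method whose calls all have $\lambda=0$, there is an increasing homeomorphism $f$ such that for almost every $(p,q)$, with probability one, $|u^k-x^*|\ge10^{-9k}/20$ for all large $k$.*

*Proof.* Use the cells, variables and $\sigma$-fields of Example 4.1, now with $\nu_j=1000$ and
$$f_{j+1}(x)=f_j(x)+\tfrac12\,\omega_I\,s_I\operatorname{dist}(x,\partial I).$$
The slopes stay positive, and each child of a cell receives at most the fraction $3/2000$ of the increment over that cell. So $f_j$ converges uniformly to an increasing homeomorphism $f$.

Call level $j$ central if $I_{j+1}$ is not among the first $50$ or the last $50$ children of $I_j$. For fixed $f$ and $q$ uniform in the image of a cell of level $0$, level $j$ is noncentral with conditional probability at most $0.15$, given $I_j$.

Now fix $(p,q)$. If level $j$ is lucky and central, then one of the numbers $y=u^{t_j}$, $y=b_{t_j}$ lies in $I_{j+1}$. It satisfies
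$$y\in I_j,\qquad \operatorname{dist}(y,\partial I_j)\ge h_j/20,\qquad|f_{j+1}(y)-q|\le3s_{I_j}h_j/2000 .$$
Given $\mathcal G_j$ and the first two conditions, $f_{j+1}(y)$ is uniform on an interval of length at least $s_{I_j}h_j/20$. So level $j$ is lucky and central with conditional probability at most $0.12$.

Apply the martingale strong law in both settings, and then Fubini's theorem. We obtain an $f$ for which, for almost every $(p,q)$ and almost every seed, the levels that are lucky or noncentral have upper density at most $0.27$. For large $k$ we then have $t_{2k}>k$, and some level $J\in[2k,3k]$ is central. Hence $|u^k-x^*|\ge h_J/20\ge10^{-9k}/20$. □

Example 4.1 shows that the constant $2$ in (3.5) is optimal in every dimension, even for unconstrained problems with $T$ Lipschitz and strongly monotone. Example 4.2 shows that no method is superlinear for every shift of every such problem. Example 4.3 shows that, when $T$ is merely continuous, calls involving $g$ alone cannot give the rate of Theorem 3.5.
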